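# Nearly Linear Convergence of Adaptive Smoothing with Long Steps for Strictly Complementary Semidefinite Programs with a Unique Solution

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study soft-max smoothing for semidefinite programs (SDPs) in maximum-eigenvalue form. If the solution is unique and strictly complementary, we prove that plain gradient descent reaches precision $\varepsilon$ with $\mathcal O(\log^2(1/\varepsilon))$ gradient evaluations from any initial point. The method halves the smoothing parameter when the gradient is small and interleaves short steps with occasional long ones. The constant in the bound is polynomial in the initial distance and in an explicit condition number, and the method needs to know neither. In contrast, we rule out a last-iterate rate $\mathcal O(1/k^p)$, $p>2$, with such a constant for methods with bounded stepsizes and momentum in $[0,1]$, whatever their smoothing rule, in two cases: the stepsizes are at most a multiple of the smoothing parameter, or they are non-increasing and exponentially small errors must be tolerated. Finally, we verify our assumption for data-driven finite-horizon linear quadratic regulation (LQR) of stabilizable systems with noise-free, persistently exciting data.**

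## I. INTRODUCTION

Nesterov's smoothing technique solves large SDPs with $\mathcal O(1/\varepsilon)$ gradient steps on a soft-max of the eigenvalues [2], [3]. High precision is its weak point, because it requires a small smoothing parameter and hence a small stepsize. Adaptive schemes update the smoothing parameter during the run [4]. For data-driven LQR, the authors in [1] combine such an update with a non-increasing stepsize, and they leave open how to make the smoothing parameter depend on the optimization variables.

Faster rates for smoothing are known under additional structure. Restarts give $\mathcal O(1/\sqrt\varepsilon)$ under quadratic growth [5], extrapolation approaches this rate for polyhedral terms [6], and a local linear rate is obtained in [7] under a local strong convexity condition on the nonsmooth term. Other method classes do better on SDPs. Under strict complementarity, local linear convergence holds for splitting methods [8], [9] and spectral bundle methods [10], and a log-det primal-dual method converges globally linearly [11]. These methods update a matrix variable or solve semidefinite subproblems. The subgradient method of [12] does neither and is nearly linearly convergent, but its analysis is local and requires a smooth active manifold.

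In this paper, we show that soft-max smoothing can itself reach high precision, and that the obstacle is the stepsize policy. For SDPs with a unique, strictly complementary solution, gradient descent with a state-dependent smoothing parameter and occasional long steps needs $\mathcal O(\log^2(1/\varepsilon))$ gradient evaluations (Theorem 1). The guarantee is global and polynomial in the conditioning. It requires neither a unique multiplier nor an active manifold. To our knowledge, it is the first polylogarithmic bound for a soft-max gradient method on generic SDPs.

Next, we show that a state-dependent smoothing parameter alone does not suffice. With bounded stepsizes tied to the smoothing parameter, no rule gives a comparable last-iterate guarantee with exponent larger than $2$. The same holds for bounded non-increasing stepsizes under small errors that our method tolerates (Theorem 2).

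Several ingredients are borrowed. Alternating short and long steps is the ravine idea, analyzed for decomposable smooth functions in [13] and for smooth functions with quartic growth in [14]. The linesearch test comes from [1], and reducing the smoothing parameter when the gradient is small is standard [15]. Our comparison point follows the expansion of the exponential penalty path in [16].

Section II states the problem, Section III presents the method and the lower bound, Section IV treats LQR, and Section V concludes. The main proofs are in the Appendix.

**Notation**: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\mathbf{Tr}(XY)$ on $\mathbb S^n$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. For $\mathcal G^*(y)=\sum_i y_iG_i$, the adjoint is $\mathcal G(X)=(\langle G_i,X\rangle)_i$.

## II. SEMIDEFINITE PROGRAMMING VIA EIGENVALUE MINIMIZATION

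### A. Problem class

Consider

$$\min_{y\in\mathbb R^m} f(y):=\lambda_1(M(y)),\qquad M(y)=G_0+\mathcal G^*(y)\in\mathbb S^n, \tag{1}$$

scaled so that $\|\mathcal G^*(h)\|\le\|h\|$ for all $h$.

**Assumption 1 (Uniqueness and strict complementarity)** *The function $f$ has a unique minimizer $y^\star$, with value $f^\star$. Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the top eigenspace of $M(y^\star)$. Then some $W\succ0$ satisfies*

$$\mathbf{Tr}\,W=1,\qquad \mathcal G(UWU^\top)=0. \tag{2}$$

■

We measure the conditioning by the following quantities.

- $\beta$ is the smallest eigenvalue of the solution $W\succcurlyeq0$ of (2) with maximal entropy $-\mathbf{Tr}(W\log W)$. From now on, $W$ denotes this solution.
- $\gamma$ and $\Lambda$ are the smallest and largest nonzero eigenvalues of $f^\star I-M(y^\star)$.
- $\sigma$ is the smallest nonzero singular value of the map $\mathcal Ah:=U^\top\mathcal G^*(h)U$.
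- $\alpha=\min_{\|h\|=1}\|\mathcal G^*(h)U\|_F$.

A quantity defined over an empty set is set to $1$. We have $\beta>0$ because the entropy has infinite slope at singular matrices. We have $\alpha>0$ because $\mathcal G^*(h)U=0$ would make $y^\star+th$ optimal for small $t$. The condition number is

$$\kappa=\max\{2,\ \log n,\ \Lambda,\ 1/\alpha,\ 1/\beta,\ 1/\gamma,\ 1/\sigma\}.$$

**Lemma 1 (SDP in dual form)** *Let $S$ be affine. Suppose that $\min\{c^\top y: S(y)\succcurlyeq0\}$ has a unique solution $y^\star$ and a Lagrange multiplier $Z$ with $Z+S(y^\star)\succ0$. For $\tau>\mathbf{Tr}\,Z$, a suitable positive multiple of*

$$M(y)=\operatorname{diag}\big(c^\top y,\ (c^\top y)I-\tau S(y)\big)$$

*defines a problem (1) that satisfies Assumption 1 with the same $y^\star$.* ■

*Proof.* Let $v(y)=\max\{0,\lambda_1(-S(y))\}$. Since $c^\top(y-y^\star)=\langle Z,S(y)\rangle$, we have $\lambda_1(M(y))-c^\top y^\star\ge(\tau-\mathbf{Tr}\,Z)v(y)$. Thus $y^\star$ is the only minimizer. The matrix $\operatorname{diag}(1-\mathbf{Tr}\,Z/\tau,\ Z/\tau)$ gives (2). ■

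The hypotheses of Lemma 1 hold for generic data with primal and dual strict feasibility [17].

### B. Data-driven linear quadratic regulation

Consider $x(k+1)=Ax(k)+Bu(k)$ with horizon $N$, weight $Q=\operatorname{diag}(Q_{\rm xx},Q_{\rm uu})\succ0$, and terminal weight $Q_{\rm xx}$. As in [1], [18], we are given $T$ noise-free samples $X_1=AX_0+BU_0$. They are persistently exciting, meaning that $D=[X_0^\top\ U_0^\top]^\top$ has full row rank.

Let the columns of $Y$ be an orthonormal basis of the row space of $D$. In terms of the data, the Lagrange dual of the covariance selection problem [19] reads

$$\begin{aligned}\max_{P_0,\dots,P_{N-1}}\ &\textstyle\sum_{k=0}^{N-1}\mathbf{Tr}\,P_k\\ \text{s.t.}\quad &S_k:=\tfrac1TY^\top\big(D^\top QD+X_1^\top P_{k+1}X_1-X_0^\top P_kX_0\big)Y\succcurlyeq0\end{aligned}\tag{3}$$

for $k=0,\dots,N-1$, where $P_N=Q_{\rm xx}$.

## III. FIRST-ORDER ALGORITHMS WITH AND WITHOUT LONG STEPS

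### A. Smooth approximation

For $\mu>0$, define

$$f_\mu(y)=\mu\log\mathbf{Tr}\,e^{M(y)/\mu},\qquad X_\mu(y)=e^{(M(y)-f_\mu(y)I)/\mu}.$$

**Lemma 2 (Soft-max derivatives)** [3], [20, Ch. V] *The function $f_\mu$ is convex, with*

$$f\le f_\mu\le f+\mu\log n,\qquad \nabla f_\mu=\mathcal G(X_\mu),\qquad\|\nabla f_\mu\|\le1,\qquad\nabla^2f_\mu\preccurlyeq I/\mu.$$

*Let $p_1\ge\dots\ge p_n$ be the eigenvalues of $X_\mu(y)$, with orthonormal eigenvectors $v_j$. Then*

$$h^\top\nabla^2f_\mu(y)h=\frac1\mu\min_{\nu\in\mathbb R}\sum_{i,j}L_{ij}\big(v_i^\top(\mathcal G^*(h)-\nu I)v_j\big)^2, \tag{4}$$

*where $L_{ij}=(p_i-p_j)/(\log p_i-\log p_j)$, with $L_{ij}=p_i$ if $p_i=p_j$. This logarithmic mean lies between $\min\{p_i,p_j\}$ and $(p_i+p_j)/2$.* ■

### B. Adaptive-smoothing long-step method

With $g=\nabla f_\mu(y)$, we call a stepsize $\zeta$ *admissible* if

$$g^\top\nabla f_\mu(y-\zeta g)\ge\tfrac12\|g\|^2. \tag{5}$$

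This is the test in [1, Algorithm 2], without the requirement that the stepsizes be non-increasing. By convexity and Lemma 2, the admissible stepsizes form an interval containing $[0,\mu/2]$.

**Algorithm 1** Adaptive smoothing with long steps

```
Require: initial point y = y0
1: μ ← 1, i ← 1
2: loop
3:    repeat i·log2(2/μ) times:  y ← y − (μ/2)∇f_μ(y)     ▷ Short steps
4:    g ← ∇f_μ(y)
5:    if ‖g‖ ≤ μ then
6:       μ ← μ/2, i ← 1                                   ▷ Smoothing update
7:    else
8:       ζ ← largest admissible element of {1, 1/2, 1/4, …}
9:       y ← y − ζg, i ← i + 1                            ▷ Long step
```

We call one pass through the loop a *cycle*, and the cycles with a common $\mu$ a *stage*.

**Theorem 1 (Nearly linear convergence)** *There is a universal constant $c$ with the following property. Under Assumption 1, for every $y_0$ and $\varepsilon\in(0,1/2]$, all iterates of Algorithm 1 after the first*

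$$\kappa^{c}\big(\|y_0-y^\star\|^2+\log^2(1/\varepsilon)\big)$$

*gradient evaluations satisfy $f(y)-f^\star\le\|y-y^\star\|\le\varepsilon$. The count includes the linesearch. The bound remains valid if step $k=0,1,\dots$ is followed by an arbitrary additive error of norm at most $(3/4)^k$.* ■

The reason is that, near the solution, the Hessian of $f_\mu$ has only two scales, $1/\mu$ and $1$. A logarithmic number of short steps removes the stiff part of the gradient. The linesearch then accepts a stepsize bounded below independently of $\mu$.

**Remark 1 (Dual certificate)** *At the end of a stage, $X=X_\mu(y)$ is positive semidefinite with unit trace, $\|\mathcal G(X)\|\le\mu$, and $\langle X,M(y)\rangle\ge f(y)-\mu\log n$. The method therefore also returns an approximate multiplier, although it carries no matrix between steps.* ■

### C. Limits of short and non-increasing steps

Now consider the accelerated template

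$$x_k=y_k+\theta_k(y_k-y_{k-1}),\qquad y_{k+1}=x_k-\zeta_k\nabla f_{\mu_k}(x_k)+\xi_k, \tag{6}$$

with $y_{-1}=y_0$ and errors $\xi_k$. Fix $\Gamma\ge1$. The parameters $\mu_k>0$, $\zeta_k\in(0,\Gamma]$ and $\theta_k\in[0,1]$ may depend arbitrarily on the instance and on the iterates.

**Theorem 2 (Barrier at the exponent two)** *For every integer $J\ge1$ there are an instance satisfying Assumption 1, with $m=J+2$ and $\kappa=\mathcal O(\log(J+1))$, and a point $y_0$ with $\|y_0-y^\star\|=1$, such that (6) satisfies*

$$\sup_{k\ge0}\ (k+1)^p\big(f(y_k)-f^\star\big)\ge c_{p,\Gamma}\,J^p\qquad\text{for every }p>2$$

*in each of the following cases:*

*(a) $\zeta_k\le\Gamma\mu_k$ for all $k$, and $\xi_k=0$;*

*(b) $\zeta_k$ is non-increasing, and the errors are suitably chosen with $\|\xi_k\|\le(3/4)^k$.*

*Here $c_{p,\Gamma}>0$ depends only on $p$ and $\Gamma$.* ■

For Algorithm 1 on the same instance, with errors of the same size, Theorem 1 and its proof bound this supremum by a polynomial in $\log(J+1)$. Case (b) applies to the iteration of [1] with any state-dependent smoothing rule. We do not claim case (b) without errors.

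## IV. APPLICATION TO DATA-DRIVEN LQR

**Theorem 3 (LQR complexity)** *Let $(A,B)$ be stabilizable, and let the weights and data be as in Section II-B. Then (3) satisfies the hypotheses of Lemma 1, and its solution is the Riccati sequence. With $\tau=C_1N$ and initial point $P=0$, Algorithm 1 reaches distance $\varepsilon\le1/2$ from this solution within*

$$C_2N^{c}\log^2(1/\varepsilon)$$

*gradient evaluations. The exponent $c$ is universal. The constants $C_1,C_2$ depend only on $A,B,Q$ and the extreme eigenvalues of $DD^\top/T$.* ■

Thus the number of samples enters the bound only through the conditioning of their covariance. The Riccati recursion remains faster for this particular problem. Theorem 3 shows that a general-purpose smoothing method also attains high precision on it.

## V. CONCLUSION AND FUTURE WORK

For SDPs with a unique, strictly complementary solution, long steps make the complexity of soft-max smoothing polylogarithmic in $1/\varepsilon$. The exponent of $\kappa$ in our proof is large, and we report no numerical experiments. Open questions include non-unique solutions, the use of momentum to reduce that exponent, and whether an equally simple rule achieves $\mathcal O(\log(1/\varepsilon))$.

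## APPENDIX

### A. Two auxiliary lemmas

We write $a\lesssim b$ if $a\le\kappa^cb$ for a universal $c$. We call $\mu$ *small* if $\mu\le\kappa^{-c}$, where the universal $c$ is enlarged finitely many times. Note that $r\le1/\beta\le\kappa$. Set

$$H=-\mathbf{Tr}(W\log W),\qquad E_\mu(y)=f_\mu(y)-f^\star-\mu H,\qquad\rho=\|y-y^\star\|.$$

Let $(w_i,u_i)_{i\le r}$ be the nonzero eigenpairs of $X^\star=UWU^\top$. With $p_j,v_j$ as in Lemma 2, put $o_{ij}=(u_i^\top v_j)^2$ and $x_{ij}=\log(w_i/p_j)$.

By (2), $\langle X^\star,M(y)\rangle=f^\star$ for all $y$, so $E_\mu(y)=\mu\sum_{i,j}o_{ij}w_ix_{ij}$. Also, $\sum_{i,j}o_{ij}(p_j-w_i)=\mathbf{Tr}(U^\top X_\mu U)-1\le0$. Adding $\mu$ times this quantity gives

$$E_\mu(y)\ge\mu\beta\sum_{i\le r}\sum_{j\le n}o_{ij}\,\chi(x_{ij}),\qquad\chi(x):=x-1+e^{-x}\ge\frac{x^2}{2+|x|}. \tag{7}$$

**Lemma 3 (Growth)** *Let $\mu\le1$.*

*(i) If $\rho\le1$, then $\rho^2\lesssim E_\mu(y)+\mu^2$. If $\rho\ge1$, then $\rho\lesssim f(y)-f^\star$.*

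*(ii) For small $\mu$, we have $\min E_\mu\lesssim\mu^2$, and $\|\nabla f_\mu(y)\|\le\mu$ implies $\rho\lesssim\mu$.* ■

*Proof.* (i) Let $\rho\le1$ and $S=f_\mu(y)I-M(y)$. The eigenvalues $s_j=-\mu\log p_j$ of $S$ lie in $[0,\Lambda+2+\log n]$. Hence $\mu x_{ij}=s_j+\mu\log w_i$ satisfies $|\mu x_{ij}|\lesssim1$, and (7) yields

$$\|SU+\mu U\log W\|_F^2=\sum_{i,j}o_{ij}(\mu x_{ij})^2\lesssim E_\mu(y).$$

Moreover, $SU=(E_\mu+\mu H)U-\mathcal G^*(y-y^\star)U$. Therefore $\alpha\rho\lesssim\sqrt{E_\mu}+E_\mu+\mu$. Since $E_\mu\le1+\log n$, the first claim follows. Letting $\mu\to0$ gives $\rho^2\lesssim f(y)-f^\star$ for $\rho\le1$, and convexity gives the second claim.

(ii) The optimality condition for the entropy states that $\log W$ plus a multiple of $I$ belongs to the range of $\mathcal A$. Since $\langle W,\mathcal Ah\rangle=0$ for all $h$, the multiple is $H$. So there is a vector $d$ with

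$$\mathcal Ad=\log W+HI,\qquad\|d\|\le\sqrt r\log(1/\beta)/\sigma\lesssim1.$$

Complete $U$ to an orthonormal basis and apply Young's inequality to the off-diagonal block. In this basis,

$$M(y^\star+\mu d)-f^\star I\preccurlyeq\operatorname{diag}\Big(\mu\log W+\big(\mu H+\tfrac{2\mu^2\|d\|^2}{\gamma}\big)I,\ \big(\mu\|d\|-\tfrac\gamma2\big)I\Big).$$

The trace exponential is monotone. Thus, for small $\mu$,

$$E_\mu(y^\star+\mu d)\le2\mu^2\|d\|^2/\gamma+\mu ne^{\|d\|-\gamma/(2\mu)}\lesssim\mu^2.$$

If $\|\nabla f_\mu(y)\|\le\mu$, convexity now gives $E_\mu(y)\lesssim\mu^2+\mu\rho$. The case $\rho\ge1$ would imply $\rho\lesssim E_\mu+\mu H\lesssim\mu\rho$, which is impossible for small $\mu$. Hence $\rho^2\lesssim\mu^2+\mu\rho$ by (i), and so $\rho\lesssim\mu$. ■

Let $\Pi$ be the orthogonal projector onto $(\ker\mathcal A)^\perp$, and let $\Pi_\perp=I-\Pi$.

**Lemma 4 (Two scales)** *There are $a\in(0,1]$ and $b>0$, with $1/a\lesssim1$ and $b\lesssim1$, such that*

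$$\Pi\nabla^2f_\mu(y)\Pi\succcurlyeq(a/\mu)\Pi,\qquad\Pi_\perp\nabla^2f_\mu(y)\Pi_\perp\preccurlyeq b\,\Pi_\perp$$

*whenever $\rho\lesssim\mu$, $E_\mu(y)\le\beta\mu$, and $\mu$ is small. The threshold for $\mu$ depends on the exponent in $\rho\lesssim\mu$.* ■

*Proof.* We have $\sum_{i\le r}\sum_{j\ge r}o_{ij}\ge r-(r-1)=1$. If $p_r\le\beta e^{-2}$, then $\chi(x_{ij})>1$ for all $j\ge r$, and (7) contradicts $E_\mu\le\beta\mu$. Thus $p_r>\beta e^{-2}$.

Since $\|M(y)-M(y^\star)\|\le\rho$, Weyl's inequality gives $\lambda_r(M(y))-\lambda_{r+1}(M(y))\ge\gamma/2$ when $r<n$. By the Davis–Kahan theorem [21], the span of $v_1,\dots,v_r$ has an orthonormal basis $V$ with $\|V-U\|_F\le2^{3/2}\sqrt r\rho/\gamma$. Consequently,

$$\|V^\top\mathcal G^*(h)V-\mathcal Ah\|_F\lesssim\mu\|h\|. \tag{8}$$

First let $h=\Pi h$. For every $\nu$, we have $|\nu|=|\langle W,\mathcal Ah-\nu I\rangle|\le\|\mathcal Ah-\nu I\|_F$, and hence

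$$\sigma\|h\|\le(1+\sqrt r)\|\mathcal Ah-\nu I\|_F.$$

Keep only the terms $i,j\le r$ in (4), for which $L_{ij}\ge p_r$. Together with (8), this proves the lower bound for small $\mu$.

Now let $\mathcal Ah=0$ and take $\nu=0$ in (4). There are three kinds of terms.

- The terms $i,j\le r$ contribute $\lesssim\mu\|h\|^2$, by (8).
- For $i\le r<j$, we have $L_{ij}/\mu=(p_i-p_j)/(\lambda_i-\lambda_j)\le2p_i/\gamma$. These terms and their transposes contribute at most $4\|h\|^2/\gamma$.
- The terms $i,j>r$ contribute at most $\mu^{-1}\sum_{i>r}p_i\|h\|^2\le n\mu^{-1}e^{-\gamma/(2\mu)}\|h\|^2\le\|h\|^2$.

Their sum gives the upper bound. ■

### B. Proof of Theorem 1

*Step 1: Descent.* Fix a stage $\mu=2^{-j}$. At least $j(j+1)/2$ steps precede it, so the sum $\Xi$ of the norms of its errors satisfies

$$\Xi\le4(3/4)^{j(j+1)/2}\lesssim\mu^4.$$

By Lemma 3, $f_\mu$ has a minimizer $\hat y$ with $\|\hat y-y^\star\|\lesssim1$, and $\|\hat y-y^\star\|\lesssim\mu$ for small $\mu$. Put $\Delta(y)=f_\mu(y)-f_\mu(\hat y)$.

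For an admissible step $y^+=y-\zeta g$, convexity and (5) give

$$\Delta(y^+)\le\Delta(y)-\tfrac\zeta2\|g\|^2. \tag{9}$$

Combining (9) with $g^\top(y-\hat y)\ge\Delta(y)$, we obtain

$$\|y^+-\hat y\|^2\le\|y-\hat y\|^2-2\zeta\Delta(y^+). \tag{10}$$

Let $R$ be the distance to $\hat y$ at the start of the stage, plus $\Xi$. All iterates of the stage stay within distance $R$ of $\hat y$. An error $\xi$ raises $\Delta$ by at most $\|\xi\|$, and it raises the squared distance by at most $2R\|\xi\|$. Summing (10) and using (9), we find that every iterate satisfies

$$\Delta\le R^2\big/\textstyle\sum\zeta+\Xi, \tag{11}$$

where the sum runs over the steps taken so far in the stage.

Cycle $i$ costs $\mathcal O(i\log(2/\mu))$ evaluations, because the linesearch stops at some $\zeta\ge\mu/2$.

*Step 2: Initial stages.* There are $\mathcal O(\log\kappa)$ stages for which $2\mu$ is not small. Each increases the distance to $y^\star$ by at most $2\|\hat y-y^\star\|+\Xi\lesssim1$. Hence $R\lesssim1+\|y_0-y^\star\|$ in all of them.

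A stage starts with $\Delta\le R$. By (9), the long step of each non-final cycle lowers $\Delta$ by at least $\mu^3/4$. So there are at most $1+4(R+\Xi)/\mu^3$ cycles. The initial stages together cost $\lesssim1+\|y_0-y^\star\|^2$ evaluations.

*Step 3: Entering the two-scale region.* From now on, let $2\mu$ be small. The previous stage ended with $\|\nabla f_{2\mu}\|\le2\mu$, so Lemma 3(ii) gives $R\lesssim\mu$. It also gives $E_\mu(\hat y)\lesssim\mu^2$.

By (11), there is an integer $t_1\lesssim1$ such that, after $t_1$ short steps, all remaining iterates of the stage lie in the convex set

$$\Omega=\{y:\ \|y-\hat y\|\le R,\ E_\mu(y)\le\beta\mu\}.$$

Lemma 4 applies on $\Omega$. By (9) and (10), an exact admissible step from $\Omega$ stays in $\Omega$.

*Step 4: Removing the stiff gradient.* For an exact short step in $\Omega$, we have $g^+=(I-\frac\mu2\bar H)g$, where $\bar H$ is the average Hessian along the step. This matrix satisfies the bounds of Lemma 4 and $0\preccurlyeq\bar H\preccurlyeq I/\mu$. Hence $\|\Pi\bar H\Pi_\perp\|\le\sqrt{b/\mu}$.

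With $\varphi=\|\Pi g\|$, $\psi=\|\Pi_\perp g\|$ and $\delta=\sqrt{b\mu}/2$, it follows that

$$\varphi^+\le(1-a/2)\varphi+\delta\psi,\qquad\psi^+\ge(1-2\delta^2)\psi-\delta\varphi.$$

For small $\mu$ we have $\delta^2\le a^2/32$, and these inequalities imply

$$\varphi^+-\tfrac{8\delta}a\psi^+\le\big(1-\tfrac a4\big)\big(\varphi-\tfrac{8\delta}a\psi\big).$$

The errors change this combination by at most $3\Xi/\mu\le\mu^2$ in total. Consider a cycle $i\ge i_0:=t_1+\lceil8/a\rceil$. Its last $\lceil8/a\rceil\log_2(2/\mu)$ short steps lie in $\Omega$. Since $\varphi\le1$, the gradient in line 4 satisfies

$$\varphi\le\tfrac{8\delta}a\psi+2\mu^2.$$

If the stage does not end, then $\|g\|>\mu$, and so $\varphi\lesssim\sqrt\mu\,\|g\|$. Thus there is $\bar b\lesssim1$ such that

$$g^\top\nabla^2f_\mu(y')g\le2\varphi^2/\mu+2b\psi^2\le\bar b\|g\|^2\qquad\text{for all }y'\in\Omega. \tag{12}$$

*Step 5: The long step.* Let $\bar\zeta$ be the largest admissible stepsize in $[0,1]$. The segment from $y$ to $y-\bar\zeta g$ lies in $\Omega$. If $\bar\zeta<1$, then (5) holds with equality, and (12) gives

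$$\tfrac12\|g\|^2=\int_0^{\bar\zeta}g^\top\nabla^2f_\mu(y-\zeta g)g\,d\zeta\le\bar\zeta\,\bar b\,\|g\|^2.$$

The linesearch returns at least $\bar\zeta/2$. Hence every long step in a cycle $i\ge i_0$ has stepsize at least $\zeta_\star:=\min\{1/2,\ 1/(4\bar b)\}$.

*Step 6: Counting.* After the first such step, (11) gives $\Delta\le R^2/\zeta_\star+\Xi\lesssim\mu^2$. By (9), each further one lowers $\Delta$ by at least $\zeta_\star\mu^2/2$. The stage therefore has $\lesssim1$ cycles and costs $\lesssim\log(2/\mu)$ evaluations.

All iterates of the stage satisfy $\rho\lesssim\mu$. So $\rho\le\varepsilon$ holds permanently after $\mathcal O(\log(\kappa/\varepsilon))$ stages. Summing their costs and adding Step 2 proves the bound. The inequality $f(y)-f^\star\le\rho$ follows from the scaling of (1). ■

### C. Proof of Theorem 2

*Step 1: The instance.* Let $y=(s,z,t)\in\mathbb R\times\mathbb R\times\mathbb R^J$. Put $\ell_i=(J+i)/(2J)$, $F=\operatorname{diag}(\sqrt{\ell_1},\dots,\sqrt{\ell_J})$, and

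$$M(y)=\operatorname{diag}(s+z,\ s-z,\ -s)\otimes I+I_3\otimes\begin{bmatrix}0&(Ft)^\top\\Ft&-I\end{bmatrix}.$$

We omit a factor $1/2$, which enforces the scaling in (1) and only rescales $f$, $\mu_k$ and $\zeta_k$. Then

$$f(y)=\max\{s+|z|,\,-s\}+h(\|Ft\|),\qquad h(x)=\tfrac12\big(\sqrt{1+4x^2}-1\big).$$

Thus $y^\star=0$, $f^\star=0$, $r=3$, $W=\operatorname{diag}(\frac14,\frac14,\frac12)$, $\gamma=\Lambda=1$, and $\alpha,\sigma\ge1$. Start at $y_0=(0,0,J^{-1/2}\mathbf 1)$. Let $C$ be the supremum in the theorem, which we may assume finite. Then $C\ge f(y_0)\ge1/4$.

The soft-max is additive over the two tensor factors. Differentiation gives

$$\partial_sf_\mu=2\pi-1,\qquad\partial_zf_\mu=\pi\tanh(z/\mu),\qquad\nabla_tf_\mu=\omega F^2t,$$

where $\pi\in(0,1)$ is defined by $\pi/(1-\pi)=2e^{2s/\mu}\cosh(z/\mu)$. The scalar $\omega$ lies in $[0,2]$, because the second factor has eigenvalues $h$, $-1-h$ and $-1$, and $0\le h'(x)\le2x$.

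*Step 2: The stepsizes decay.* Fix $k\ge1$ and put $\eta=Ck^{-p}$. For $j\ge k-1$, we have $|s_j|\le\eta$ and $|z_j|\le2\eta$. For $j\ge k$, the point $x_j$ therefore has $|s|\le3\eta$ and $|z|\le6\eta$.

In case (b), let $\xi_j$ act only on $z$ and increase its absolute value by $(3/4)^j$. In both cases, the derivatives at $x_j$ satisfy

$$\zeta_j|\partial_sf_{\mu_j}|\le4\eta,\qquad\zeta_j|\partial_zf_{\mu_j}|\le8\eta. \tag{13}$$

If $\mu_j\ge100\eta$, then $\partial_sf_{\mu_j}(x_j)>0.3$. Hence

$$\zeta_j\le14\eta\quad\text{or}\quad\mu_j<100\eta. \tag{14}$$

In case (a), this gives $\zeta_k\le100\Gamma\eta$.

In case (b), suppose that $\zeta_{5k}>8000\Gamma\eta$. Then $2\eta<1$. For $k\le j\le5k$, (13) and (14) give $\mu_j<100\eta$, and at $x_j$ they give $\pi\ge1/4$ and $|\tanh(z/\mu_j)|\le1/2$. The last bound implies $|\tanh(z/\mu_j)|\ge|z|/(2\mu_j)$. Thus $\zeta_j|\partial_zf_{\mu_j}|\ge10|z|$ at $x_j$, and

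$$|z_{j+1}|\ge9\,|(1+\theta_j)z_j-\theta_jz_{j-1}|.$$

Once $|z_j|\ge\frac23|z_{j-1}|$, this recursion multiplies $|z_j|$ by at least $4$ in every remaining step of the window. This must start at some $j\le4k$, since otherwise $|z_{4k}|<(2/3)^{3k}<(3/4)^{4k}$, contrary to the choice of the errors. But then $|z_{j+k}|\ge4^k(3/4)^{4k}>1$, a contradiction. So $\zeta_{5k}\le8000\Gamma\eta$.

In both cases, there is $C'=\mathcal O_{p,\Gamma}(C)$ such that

$$\zeta_k\le\bar\zeta_k:=\min\{\Gamma,\ C'(k+1)^{-p}\}\qquad\text{for all }k\ge0.$$

Since $p>2$,

$$\Theta:=\textstyle\sum_k\sqrt{\bar\zeta_k}=\mathcal O_{p,\Gamma}(C^{1/p}). \tag{15}$$

*Step 3: The polynomial recursion.* Along the run, $t_k=q_k(F^2)t_0$, where $q_{-1}=q_0=1$ and

$$q_{k+1}(\lambda)=(1-\omega_k\zeta_k\lambda)\big(q_k+\theta_k(q_k-q_{k-1})\big)(\lambda).$$

In particular, $q_k(0)=1$. For complex $\lambda$ with $|\lambda|=241$, put $e_k=\sqrt{482\,\bar\zeta_k}$, $a_k=|q_k|$ and $b_k=|q_k-q_{k-1}|$. Then

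$$b_{k+1}\le b_k+e_k^2(a_k+b_k),\qquad a_{k+1}\le a_k+b_{k+1}.$$

Since $e_k$ is non-increasing, it follows that

$$e_{k+1}a_{k+1}+b_{k+1}\le(1+e_k)^3(e_ka_k+b_k).$$

Hence $b_k\le\exp(4\sum_je_j)$, and

$$\max_{|\lambda|=241}|q_k(\lambda)|\le(k+1)e^{88\Theta}. \tag{16}$$

*Step 4: Interpolation.* If $C>J^p$, we are done. Otherwise take $k+1=4J^2\,11^J$, so that $f(y_k)\le(4J\,11^J)^{-2}$. Since $h(x)\ge\frac12\min\{1,x^2\}$ and $\ell_i\ge1/2$,

$$|q_k(\ell_i)|\le2\sqrt{Jf(y_k)}\le\tfrac12\,11^{-J}.$$

The Lagrange weights for evaluation at $0$ from the nodes $\ell_i$ have absolute sum at most

$$\sum_{i=1}^J\frac{(2J)^{J-1}}{(i-1)!\,(J-i)!}\le(4e)^J\le11^J.$$

So the interpolant of $q_k$ has modulus at most $1/2$ at $0$. By Hermite's contour formula on $|\lambda|=241$, the interpolation error at $0$ is at most $240^{-J}\max|q_k|$. With $q_k(0)=1$ and (16), we obtain

$$\tfrac12\le4J^2(11/240)^Je^{88\Theta}.$$

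Since $8J^2\le8^J$ and $240/88>e$, this forces $\Theta\ge J/88$. By (15), $C\ge c_{p,\Gamma}J^p$. ■

### D. Proof of Theorem 3

The matrix $\tilde D=DY/\sqrt T$ is invertible, with $\tilde D\tilde D^\top=DD^\top/T$. We have $S_k=\tilde D^\top\hat S_k\tilde D$, where

$$\hat S_k=Q+[A\ B]^\top P_{k+1}[A\ B]-\operatorname{diag}(P_k,0).$$

Let $P_k^\star$ and $K_k$ be the Riccati matrices and the optimal gains. Put $A_k=A+BK_k$ and $F_k=[I\ K_k^\top]^\top$. Completing the square gives

$$\hat S_k(P^\star)=[-K_k\ \ I]^\top(Q_{\rm uu}+B^\top P^\star_{k+1}B)[-K_k\ \ I],$$

whose kernel is the range of $F_k$. For feasible $P$, the inequalities $F_k^\top\hat S_kF_k\succcurlyeq0$ and backward induction give $P_k\preccurlyeq P_k^\star$. So $P^\star$ is the unique solution.

By complementarity, every multiplier has the form $Z_k=\tilde D^{-1}F_kV_kF_k^\top\tilde D^{-\top}$. Stationarity reads $V_0=I$ and $V_{k+1}=I+A_kV_kA_k^\top$. This determines a multiplier with $V_k\succcurlyeq I$, which is strictly complementary.

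It remains to bound $\kappa$. Below, constants depend only on $A,B,Q$ and the extreme eigenvalues of $DD^\top/T$. Comparison with a stabilizing feedback bounds $P_k^\star$, and hence $K_k$, uniformly in $N$. The inequality $P^\star_k\succcurlyeq Q_{\rm xx}+A_k^\top P_{k+1}^\star A_k$ then shows that products of consecutive $A_k$ decay geometrically, uniformly in $N$. Therefore the nonzero eigenvalues of $S_k(P^\star)$ and $Z_k$ are bounded above and below by positive constants.

Choose $C_1$ so that $\tau=C_1N\ge2\sum_k\mathbf{Tr}\,Z_k$. Dividing $M$ by a constant multiple of $N$ achieves the scaling in (1). Then $\Lambda$ and $1/\gamma$ are bounded by constants.

Deleting off-diagonal blocks preserves (2) and does not decrease the entropy. So the maximal-entropy multiplier is the one in Lemma 1, and $1/\beta=\mathcal O(N)$.

The first block of $\mathcal Ah$ is a multiple of $c^\top h$. After subtracting this scalar from the other blocks, $\mathcal A$ becomes, up to well-conditioned congruences and scaling, the map

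$$h\mapsto(h_k-A_k^\top h_{k+1}A_k)_k,\qquad h_N=0.$$

Its inverse is uniformly bounded, by the geometric decay. Thus $\mathcal A$ is injective, and $1/\alpha\le1/\sigma$ is polynomial in $N$. Finally, $n=\mathcal O(N)$ and $\sum_k\|P_k^\star\|_F^2=\mathcal O(N)$. Theorem 1 gives the claim. ■
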